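# On the Number of Features Needed to Sign-Represent Boolean Polynomials with Unknown Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boolean function with $s$ monomials can be learned in time $\mathrm{poly}(n,s)$ by fitting a halfspace over those monomials, provided the learner is told what they are [Ding, ISAAC 2017]. We ask how far this proviso can be removed. We show that any fixed list of real-valued features that sign-represents all boolean functions with at most $s$ monomials has size $n^{\Omega(\log^2 s)}$, for all sufficiently large $s\le 2^{n^{1/40}}$. With fewer features, there is a noise-free distribution on which no linear predictor improves on the zero predictor in any convex margin loss. The best previous bound known to us is $n^{\Omega(\log s)}$.

The argument also gives an exact lifting theorem. If every variable of an $m$-variable function $f$ is replaced by an AND of at least $10m^4$ fresh variables, the threshold degree becomes equal to the least width of a decision list for $f$ with only negated literals. We deduce that the largest threshold degree $w(s)$ of a boolean function with $s$ monomials is $\Omega(\log^2 s)$, and we prove that it is $O(\log^3 s)$. For fixed $s$, the optimal number of monomial features is $\Theta(n^{w(s)})$.

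**1998 ACM Subject Classification** F.1.1 Models of Computation

**Keywords and phrases** Boolean Polynomials, Dimension Complexity, Threshold Degree, Decision Lists

## 1 Introduction

Many distribution-free algorithms in the PAC model [20] follow one plan. They fix a list of features, map each example to its feature vector, and fit a halfspace by convex programming. The running time is then governed by the number of features. For polynomial-size DNF formulae, [10] shows that $2^{\tilde O(n^{1/3})}$ features suffice, and [17] shows that $2^{\Omega(n^{1/3})}$ are necessary. In the agnostic model, the $l_1$-polynomial regression method of [9] follows the same plan.

The paper [3] analyzes this method for boolean functions with finite polynomial representation. For a collection $\mathcal S$ of subsets of $[n]$, the class $\mathcal H_{n,\mathcal S}$ consists of the functions $\{0,1\}^n\to\{0,1\}$ that are real linear combinations of the monomials $\prod_{j\in S}x_j$ with $S\in\mathcal S$. This class is learned to error $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(|\mathcal S|,n,1/\epsilon)$. The hypotheses come from the class $\mathcal F_{n,\mathcal S}$ of halfspaces over the same monomials. The collection $\mathcal S$ is part of the input.

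Much less is known when the learner has only a bound $s$ on $|\mathcal S|$. With queries, one can search for the monomials (see e.g. [4]). With random examples and fixed features, pointwise approximation is expensive: it takes $2^{\Omega(\sqrt n)}$ features already for $s=1$ [11]. A halfspace hypothesis, however, only needs the correct sign, and for $s=1$ this takes just $n+1$ features.

For general $s$, the decision trees constructed in [12] imply that $n^{O(\log^5 s)}$ features suffice for sign representation. In the other direction, parities of $\lfloor\log s\rfloor$ variables have at most $s$ monomials, so [5] gives a lower bound of $n^{\Omega(\log s)}$ when $\log s\le\sqrt n$. We know of no better lower bound in the literature.

### 1.1 Our Results

We show that parities are not the hardest case. Let $\mathcal P_{n,s}$ be the union of the classes $\mathcal H_{n,\mathcal S}$ with $|\mathcal S|\le s$. Its *dimension complexity* $\mathrm{dc}(\mathcal P_{n,s})$ is the least number of real-valued features whose linear combinations sign-represent all its members. The features may depend arbitrarily on $n$ and $s$.

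▶ **Theorem 1.** *There are constants $c>0$ and $s_0$ such that, whenever $s_0\le s\le 2^{n^{1/40}}$,*
$$\mathrm{dc}(\mathcal P_{n,s})\ge n^{c\log^2 s}.$$
*Moreover, for every list of fewer than $n^{c\log^2 s}$ features, there are $h\in\mathcal P_{n,s}$ and a distribution on $\{0,1\}^n$ under which $2h-1$ is orthogonal to every feature.*

For $s=n$, this raises the bound from $n^{\Omega(\log n)}$ to $n^{\Omega(\log^2 n)}$. The theorem concerns features fixed before the data are seen. It is not a lower bound against all learning algorithms.

The main step in the proof also determines the threshold degree of a large family of functions exactly. A *negative decision list* is a sequence of rules "if all variables in $C$ are 0, output $b$", in which the first applicable rule decides. Its width is the largest $|C|$. Let $w(f)$ be the least width of such a list for $f$, and let $\deg_\pm$ denote threshold degree.

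▶ **Theorem 2.** *For every $f:\{0,1\}^m\to\{0,1\}$ with $m\ge1$ and every $N\ge10m^4$,*
$$\deg_\pm(f\circ\mathrm{AND}_N)=w(f).$$

The case $f=\mathrm{OR}_m$ is, with a smaller $N$, the theorem of Minsky and Papert [14]. Decision lists were lifted to the communication class $\mathsf P^{\mathsf{NP}}$ in [7]; here they are lifted to sign representation.

Substituting disjoint ANDs for variables does not change the number of monomials. Theorem 2 therefore identifies the exact cost of using the hypothesis class of [3] without knowing $\mathcal S$. Let $w(s)$ be the supremum of $w(f)$ over boolean functions with at most $s$ monomials, in any number of variables.

▶ **Theorem 3.** *Let $s\ge2$.*

1. *The largest threshold degree of a boolean function with at most $s$ monomials is $w(s)$, and $\Omega(\log^2 s)\le w(s)\le O(\log^3 s)$.*
2. *For fixed $s$ and $n\to\infty$, the smallest $\mathcal S$ with $\mathcal P_{n,s}\subseteq\mathcal F_{n,\mathcal S}$ has size $\Theta(n^{w(s)})$.*
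3. *For $n\ge2$, $\mathrm{dc}(\mathcal P_{n,s})\le n^{O(\log^3 s)}$, and $\mathcal P_{n,s}$ is PAC learnable from noise-free examples in time $n^{O(\log^3 s)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

The upper bound improves the exponent 5 obtained from [12]. We do not close the gap between 2 and 3. Section 5 shows that lowering the 3 would improve the cubic bound on certificate complexity in terms of degree that follows from [13].

**Our Techniques.** Symmetrization turns a sign representation of $f\circ\mathrm{AND}_N$ into a polynomial $p(u_1,\dots,u_m)$, where $u_i$ counts the zeros in the $i$th block. We give each $C\subseteq[m]$ a score: the maximum of $|p|$ over points supported in $C$, divided by $(2m)^{|C|}$. Among the subsets of any set $Z$, one of highest score has at most $\deg p$ elements. It also determines the sign of $p$ at an integer point with support $Z$. Sorting the sets by score thus produces a decision list for $f$.

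This argument tolerates small violations of the sign conditions. Duality then gives an orthogonalizing function that is bounded away from zero, which is what the method of Razborov and Sherstov [17] needs in order to handle arbitrary features. We apply this to an unambiguous DNF formula whose certificate complexity is quadratic in its width [1, 16].

For the upper bound we follow [12] and repeatedly query a variable that lies in many monomials. A switching argument in the style of [8] shows that some variable lies in an $\Omega(1/\log^2 s)$ fraction of them.

### 1.2 Organization

Section 2 fixes notation. Section 3 proves Theorem 2 and gives the hard function. Section 4 proves Theorem 1. Section 5 proves the upper bound and Theorem 3.

## 2 Preliminaries

### 2.1 Basic Notions

We write $\log$ for the logarithm to base 2. Every function on $\{0,1\}^n$ has a unique multilinear expansion $\sum_T c_T\prod_{j\in T}x_j$. Its *monomials* are the sets $T$ with $c_T\ne0$. The support $\mathrm{supp}(u)$ of a vector is its set of nonzero coordinates.

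For $f:\{0,1\}^m\to\{0,1\}$, the function $f\circ\mathrm{AND}_N$ has $m$ disjoint blocks of $N$ variables and applies $f$ to the ANDs of the blocks. It has exactly as many monomials as $f$.

Every such $f$ has $w(f)\le m$: list all subsets of $[m]$ by decreasing size, and label $C$ with the value of $f$ on the input whose zero set is $C$.

Let $\kappa(f)$ be the least size of a set $C$ such that $f$ is constant on the inputs that vanish on $C$. This is the certificate complexity of $f$ at the all-zero input. The first rule of any negative decision list supplies such a set, so
$$\kappa(f)\le w(f). \tag{1}$$

We use the characters $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ and the Fourier coefficients $\hat\psi(S)=\mathbf E[\psi\chi_S]$. Expectations are uniform unless a distribution is indicated.

### 2.2 Linear Methods

A real function $P$ *sign-represents* a boolean function $h$ if $(2h(x)-1)P(x)>0$ for all $x$. The threshold degree $\deg_\pm(h)$ is the least degree of a polynomial that does so.

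▶ **Definition 4.** (Dimension Complexity). For a class $\mathcal C$ of boolean functions on $\{0,1\}^n$, $\mathrm{dc}(\mathcal C)$ is the least $R$ for which there are $\phi_1,\dots,\phi_R:\{0,1\}^n\to\mathbf R$ whose span contains a sign representation of every $h\in\mathcal C$.

The hypotheses in [3] have the form $\mathsf{Sign}(P(x)-t)$, with value 1 at zero. On a finite domain, slightly decreasing $t$ removes all zeros without changing the hypothesis. Allowing a threshold therefore amounts to adding one constant feature.

## 3 On the Threshold Degree of Boolean Polynomials

Section 3.1 introduces the scores. Section 3.2 uses them to extract a decision list from a polynomial. Section 3.3 presents a function with few monomials for which every negative decision list is wide.

### 3.1 Goal and Notations

Fix $f:\{0,1\}^m\to\{0,1\}$ and $N\ge10m^4$, and let $F=f\circ\mathrm{AND}_N$. For $Z\subseteq[m]$, let $\sigma(Z)\in\{-1,1\}$ be the value of $2f-1$ on the input whose zero set is $Z$. If the $i$th block of $x$ contains $u_i$ zeros, then
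$$2F(x)-1=\sigma(\mathrm{supp}(u)).$$

We need two classical facts.

- *Symmetrization* [14]. For every polynomial $P$ of degree at most $d$ on $(\{0,1\}^N)^m$, there is an $m$-variate polynomial $p$ of degree at most $d$ with the following property. For $u\in\{0,\dots,N\}^m$, the value $p(u)$ is the average of $P$ over the inputs with $u_i$ zeros in block $i$ for every $i$.
- *Markov's inequality for polynomials.* A univariate polynomial $q$ of degree at most $d$ satisfies $\max_{[0,N]}|q'|\le(2d^2/N)\max_{[0,N]}|q|$.

Let $p$ be any $m$-variate real polynomial of degree at most $d\le m$. For $C\subseteq[m]$, define
$$Q_C=\{u\in[0,N]^m:\mathrm{supp}(u)\subseteq C\},\qquad \Phi(C)=\max_{u\in Q_C}|p(u)|,\qquad W(C)=\frac{\Phi(C)}{(2m)^{|C|}}.$$
Choose $u^C\in Q_C$ and $\eta_C\in\{-1,1\}$ with $\eta_C\,p(u^C)=\Phi(C)$. These choices depend only on $p$ and $C$.

### 3.2 Finding a Decision List

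▶ **Proposition 5.** *Let $Z\subseteq[m]$. Suppose that $C$ maximizes $W$ among the subsets of $Z$ and that $\Phi(C)>0$. Then:*

1. *$|C|\le d$.*
2. *There is $v\in\{0,\dots,N\}^m$ with $\mathrm{supp}(v)=Z$ and $\eta_C\,p(v)\ge\Phi(C)/2$.*

**Proof.** Write $u=u^C$. For $A\subseteq C$, let $u^{-A}$ be $u$ with the coordinates in $A$ set to zero.

Suppose that $|C|>d$. Then each monomial of $p$ omits some variable of $C$. Pairing the sets $A$ that differ only in that variable gives
$$\sum_{A\subseteq C}(-1)^{|A|}p(u^{-A})=0.$$
Maximality of $W(C)$ implies $|p(u^{-A})|\le\Phi(C\setminus A)\le(2m)^{-|A|}\Phi(C)$. Isolating the term $A=\emptyset$, we get
$$\Phi(C)\le\Big(\big(1+\tfrac1{2m}\big)^m-1\Big)\Phi(C)\le(e^{1/2}-1)\Phi(C)<\Phi(C).$$
This contradiction proves the first item.

For the second item, set $v_i=\max\{1,\lceil u_i\rceil\}$ for $i\in Z$, and $v_i=0$ otherwise. Then $v\in\{0,\dots,N\}^m$ has support $Z$, and $0\le v_i-u_i\le1$ for all $i$. Let $\Delta_i$ be the forward difference in coordinate $i$ with step $v_i-u_i$, and let $\Delta_A=\prod_{i\in A}\Delta_i$. Expanding $\prod_{i\in Z}(1+\Delta_i)$ gives
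$$p(v)=\sum_{A\subseteq Z}\Delta_Ap(u).$$

For nonempty $A$, the number $\Delta_Ap(u)$ is the integral of the mixed derivative $\partial_Ap$ over a box inside $Q_{C\cup A}$ with sides of length at most 1. Each coordinate in $A$ ranges over all of $[0,N]$ in $Q_{C\cup A}$. We may therefore apply Markov's inequality once in each of these coordinates:
$$|\Delta_Ap(u)|\le\Big(\frac{2d^2}{N}\Big)^{|A|}\Phi(C\cup A)\le\Big(\frac{4md^2}{N}\Big)^{|A|}\Phi(C).$$
The last step uses $W(C\cup A)\le W(C)$, which holds because $C\cup A\subseteq Z$. Summing over nonempty $A$, and using $4m^2d^2/N\le0.4$, yields
$$|p(v)-p(u)|\le\Big(\big(1+\tfrac{4md^2}{N}\big)^m-1\Big)\Phi(C)\le(e^{0.4}-1)\Phi(C)<\frac{\Phi(C)}2.$$
Since $\eta_C\,p(u)=\Phi(C)$, the second item follows. ◀

The converse direction is the usual conversion of a decision list into a threshold function.

▶ **Claim 6.** *For every $N\ge1$, $\deg_\pm(f\circ\mathrm{AND}_N)\le w(f)$.*

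**Proof.** Let $(C_1,b_1),\dots,(C_L,b_L)$ be a list of width $w(f)$. The number $u_i$ of zeros in block $i$ is an affine function of the input. With $K=N^m+2$, consider
$$\sum_{j=1}^L(2b_j-1)K^{L-j}\prod_{i\in C_i^{\,}\!\big|_{i=j}}u_i,$$
that is, the $j$th summand is $(2b_j-1)K^{L-j}$ times the product of the $u_i$ with $i\in C_j$.

If rule $j$ is the first that applies, the earlier summands vanish. The $j$th has sign $2b_j-1$ and absolute value at least $K^{L-j}$. The later ones have total absolute value at most $N^mK^{L-j}/(K-1)<K^{L-j}$. ◀

**Proof of Theorem 2.** Let $d=\deg_\pm(F)$. By Claim 6, $d\le w(f)\le m$. Symmetrize a sign representation of degree $d$. The resulting polynomial satisfies
$$\sigma(\mathrm{supp}(v))\,p(v)>0\qquad\text{for all }v\in\{0,\dots,N\}^m. \tag{2}$$
In particular, $\Phi(C)\ge|p(0)|>0$ for every $C$.

List the sets of size at most $d$ by nonincreasing $W$, breaking ties arbitrarily. Give $C$ the output $(1+\eta_C)/2$. Now consider an input to $f$ with zero set $Z$. The rules that apply are those with $C\subseteq Z$.

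By Proposition 5(1), every maximizer of $W$ among the subsets of $Z$ is in the list. Hence the first applicable set $C$ is such a maximizer. Proposition 5(2) and (2) then give $\eta_C=\sigma(Z)$. So the list computes $f$, and $w(f)\le d$. ◀

### 3.3 A Function with Few Monomials and Large Width

A DNF formula is *unambiguous* if no input satisfies two of its terms. It then equals the sum of its terms. Balodis et al. [1] constructed such formulae with 0-certificate complexity nearly quadratic in the width. The version below, which has no logarithmic loss, follows our recollection of a construction of Pabbaraju [16]. We claim no credit for it and include a full proof.

▶ **Proposition 7.** *For every even $k\ge2$, there is a boolean function $g_k$ on $k^2$ variables with at most $2^{11k}$ monomials and $\kappa(g_k)>k^2/2$.*

**Proof.** Arrange the variables in rows $x_1,\dots,x_k\in\{0,1\}^k$. Call $\alpha\in\{0,1\}^k$ *heavy* if it has at least $k/2$ ones. For each ordered pair $i\ne j$, choose an infinite sequence $\pi_{ij}(1),\pi_{ij}(2),\dots$ of uniform elements of $[k]$, all independently. Let $r_{ij}(\alpha)$ be the least $t$ for which $\alpha$ has a one in position $\pi_{ij}(t)$, or $\infty$ if there is none.

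Fix $i$ and a heavy $\alpha$. The numbers $r_{ij}(\alpha)$, $j\ne i$, are independent geometric variables with success probability at least $1/2$. By Hoeffding's inequality,
$$\Pr\Big[\sum_{j\ne i}r_{ij}(\alpha)>8k\Big]\le\Pr[\mathrm{Bin}(8k,1/2)\le k]\le e^{-9k/4}.$$
Since $k2^ke^{-9k/4}<1$, we can fix the sequences so that the sum is at most $8k$ for every $i$ and every heavy $\alpha$.

For each $i$ and heavy $\alpha$, let $T_{i,\alpha}$ be the indicator of the condition
$$x_i=\alpha\quad\text{and}\quad r_{ji}(x_j)>r_{ij}(\alpha)\ \text{ for all }j\ne i.$$
The condition on row $j$ requires at most $r_{ij}(\alpha)$ specified variables to be zero. Thus $T_{i,\alpha}$ is a conjunction of at most $9k$ literals, and it has at most $2^{9k}$ monomials.

Two different terms with the same $i$ disagree on row $i$. Terms with indices $i\ne j$ require opposite strict inequalities between $r_{ij}(x_i)$ and $r_{ji}(x_j)$. Hence $g_k=\sum_{i,\alpha}T_{i,\alpha}$ is boolean. It has at most $k2^k2^{9k}\le2^{11k}$ monomials.

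Finally, let $C$ be a set of at most $k^2/2$ variables. Some row $i$ contains at most $k/2$ of them. Set the other variables of that row to 1, and all remaining variables to 0. Row $i$ is then heavy and every other row is zero, so $g_k=1$ on this input. The input vanishes on $C$, while $g_k(0)=0$. Hence $\kappa(g_k)>k^2/2$. ◀

## 4 Lower Bounds for Arbitrary Features

We now pass from low-degree monomials to arbitrary features, following the framework of [17]. It rests on the following extension of Forster's theorem [5], in which $\|A\|$ is the spectral norm.

▶ **Theorem 8.** *([6]) Let $A$ be a real $X\times Y$ matrix with no zero entry. Every real matrix with the same entrywise signs as $A$ has rank at least $\sqrt{|X||Y|}\cdot\min_{x,y}|A_{xy}|\,/\,\|A\|$.*

To apply it we need a function that has the signs of $F$, is orthogonal to low-degree polynomials, and is nowhere small. We keep the notation of Section 3.1.

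▶ **Proposition 9.** *Let $f$ be nonconstant. There is $\psi:\{0,1\}^{mN}\to\mathbf R$ such that*

1. *$(2F(x)-1)\psi(x)\ge1$ for every $x$;*
2. *$\mathbf E|\psi|\le3(2m)^m$;*
3. *$\hat\psi(S)=0$ whenever $|S|<\kappa(f)$.*

**Proof.** Put $d=\kappa(f)-1$ and $G=2F-1$. Consider the following linear program over polynomials $P$ of degree at most $d$:
$$\text{maximize }\mathbf E[GP]\quad\text{subject to}\quad G(x)P(x)\ge-1\ \text{ for all }x.$$
It is feasible, since $P=0$ is allowed. We show that its value is at most $2(2m)^m$.

Let $p$ be the symmetrization of a feasible $P$. Then $\sigma(\mathrm{supp}(v))p(v)\ge-1$ for all $v\in\{0,\dots,N\}^m$. Let $C$ maximize $W$ over all subsets of $[m]$.

We claim that $\Phi(C)\le2$, and may assume $\Phi(C)>0$. Proposition 5(1) gives $|C|<\kappa(f)$, so $f$ takes both values on the inputs that vanish on $C$. Choose $Z\supseteq C$ with $\sigma(Z)=-\eta_C$. The set $C$ also maximizes $W$ among the subsets of $Z$. Proposition 5(2) therefore gives an integer point $v$ with support $Z$ such that
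$$-1\le\sigma(Z)p(v)\le-\Phi(C)/2.$$
This proves the claim. Since $G$ depends only on the numbers of zeros in the blocks,
$$\mathbf E[GP]\le\Phi([m])=(2m)^mW([m])\le(2m)^mW(C)\le2(2m)^m.$$

By linear programming duality, there is a function $\mu\ge0$ with $\mathbf E\mu\le2(2m)^m$ such that $\mathbf E[GP]=-\mathbf E[\mu GP]$ for every $P$ of degree at most $d$. The function $\psi=G\cdot(1+\mu)$ has all three properties. ◀

▶ **Proposition 10.** *Let $f$ be a nonconstant boolean function on $m$ variables with at most $s$ monomials. If $q=\lfloor n/(20m^5)\rfloor\ge1$, then*
$$\mathrm{dc}(\mathcal P_{n,s})\ge\frac{q^{\kappa(f)/2}}{3(2m)^m}.$$

**Proof.** Take $N=10m^4$, so that $F$ has $M=10m^5$ variables. Index $2Mq$ of the $n$ variables by triples in $[M]\times[q]\times\{0,1\}$. For $(j,e)\in X=[q]^M\times\{0,1\}^M$, define
$$h_{j,e}(x)=F(x_{1,j_1,e_1},\dots,x_{M,j_M,e_M}).$$
This is $F$ applied to distinct unnegated variables, so $h_{j,e}\in\mathcal P_{n,s}$.

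For $y\in Y=\{0,1\}^{[M]\times[q]}$, let $x(y)$ have coordinates $x(y)_{a,i,b}=y_{a,i}\oplus b$, with unused variables set to zero. Using $\psi$ from Proposition 9, define
$$A_{(j,e),y}=\psi(y_{1,j_1}\oplus e_1,\dots,y_{M,j_M}\oplus e_M).$$
This entry has absolute value at least 1 and sign $2h_{j,e}(x(y))-1$. Hence some matrix of rank at most $\mathrm{dc}(\mathcal P_{n,s})$ has the same signs as $A$.

The matrix $A$ is a pattern matrix, and we repeat the computation of its norm from [19]. The ratio $\|A\|/\sqrt{|X||Y|}$ is the norm of the operator
$$(Lg)(j,e)=\mathbf E_y[A_{(j,e),y}\,g(y)]$$
between the $L_2$ spaces of the uniform distributions. Consider a character $\chi_U$ with $U\subseteq[M]\times[q]$. If two elements of $U$ share a first coordinate, then $L\chi_U=0$. Otherwise, let $S$ be the set of first coordinates of $U$. Then
$$(L\chi_U)(j,e)=\hat\psi(S)\,\chi_S(e)\,\mathbf 1\big[U=\{(a,j_a):a\in S\}\big],$$
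which has norm $|\hat\psi(S)|q^{-|S|/2}$.

These images are pairwise orthogonal. Different sets $S$ give different characters of $e$, and different $U$ with the same $S$ give disjoint supports. Therefore
$$\frac{\|A\|}{\sqrt{|X||Y|}}=\max_S|\hat\psi(S)|\,q^{-|S|/2}\le3(2m)^mq^{-\kappa(f)/2}.$$
Theorem 8 completes the proof. ◀

**Proof of Theorem 1.** Let $k$ be the largest even integer with $11k\le\log s$. For $s_0$ large enough, $k\ge(\log s)/12$. Also $n\ge(\log s)^{40}\ge k^{40}$, so $n$ is large as well.

Apply Proposition 10 to $g_k$, with $m=k^2$. We have $q\ge n/(40k^{10})$ and $\kappa(g_k)>k^2/2$. Thus
$$\mathrm{dc}(\mathcal P_{n,s})\ge\frac13\Big(\frac{q}{16k^8}\Big)^{k^2/4}\ge\frac13\Big(\frac{n}{640k^{18}}\Big)^{k^2/4}\ge\frac13\Big(\frac{n^{0.55}}{640}\Big)^{k^2/4}\ge n^{k^2/8}.$$
This proves the first assertion with $c=1/1152$.

Now let $\phi=(\phi_1,\dots,\phi_R)$ with $R<\mathrm{dc}(\mathcal P_{n,s})$. Some $h\in\mathcal P_{n,s}$ has no sign representation in the span of these features. The origin must then lie in the convex hull of the vectors $(2h(x)-1)\phi(x)$, since a separating hyperplane would give such a representation. The coefficients of a convex combination equal to zero form the required distribution. ◀

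The consequence for learning is as follows.

▶ **Proposition 11.** *Let $n,s$ be as in Theorem 1, and fix fewer than $n^{c\log^2 s}$ features, one of them the constant 1. There are $h\in\mathcal P_{n,s}$ and a distribution $D$ with $\Pr_D[h=1]=1/2$ such that, for every convex $\ell:\mathbf R\to\mathbf R$ and every $P$ in the span of the features,*
$$\mathbf E_D\big[\ell((2h-1)P)\big]\ge\ell(0).$$

**Proof.** Take $h$ and $D$ from Theorem 1. Orthogonality to the constant feature makes the labels balanced. Since $\mathbf E_D[(2h-1)P]=0$, Jensen's inequality gives the bound. ◀

This covers the hinge, logistic and square losses. It also covers the $l_1$ loss of [3], because $|\tfrac12+P-h|=|\tfrac12-(2h-1)P|$. In each case a constant predictor minimizes the expected loss. Every thresholding of that predictor has error $1/2$, although $\mathrm{opt}=0$.

## 5 Learning without Knowing the Monomials

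We finish by showing that functions with few monomials have narrow negative decision lists. We use the following result of Nisan and Szegedy.

▶ **Theorem 12.** *([15]) If $H:\{0,1\}^M\to\{0,1\}$ satisfies $H(z)\ne H(0)$ for every $z$ of Hamming weight one, then $M\le2\deg(H)^2$.*

The argument of [12] extracts disjoint sensitive blocks from overlapping ones, at a quadratic cost. We work with the overlapping blocks directly.

▶ **Proposition 13.** *Let $f$ be a boolean function with $t\ge1$ nonempty monomials. Some variable belongs to at least $t/(8\log^2t+4)$ of them.*

**Proof.** Put $d=\lfloor\log t\rfloor$ and $M=2d^2+1$. Suppose, for a contradiction, that each variable belongs to at most a fraction $\rho=1/(4M)$ of the nonempty monomials.

Inside each nonempty monomial $T$, fix an inclusion-minimal nonempty monomial $B(T)$ of $f$. Draw $B_1,\dots,B_M$ independently, each distributed as $B(T)$ for uniform $T$. Each variable lies in $B_i$ with probability at most $\rho$.

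For $z\in\{0,1\}^M$, let $H(z)$ be the value of $f$ on the indicator vector of $\bigcup_{i:z_i=1}B_i$. Writing $c_T$ for the coefficients of $f$, we have
$$H(z)=c_\emptyset+\sum_{T\ne\emptyset}c_TI_T(z),\qquad I_T(z)=\mathbf 1\Big[T\subseteq\bigcup_{i:z_i=1}B_i\Big].$$
By minimality of $B_i$, the value of $H$ at the $i$th unit vector is $c_\emptyset+c_{B_i}\ne H(0)$. Theorem 12 shows that $\deg(H)>d$ for every outcome of the draw.

On the other hand, $I_T$ is computed by the decision tree that repeats the following steps.

1. If the blocks $B_i$ whose queries were answered 1 cover $T$, output 1.
2. Otherwise let $j$ be the least uncovered element of $T$. If no unqueried block contains $j$, output 0.
3. Otherwise query $z_i$ for the least unqueried $i$ with $j\in B_i$.

Suppose that this tree has depth greater than $d$. Then there are distinct indices $i_1,\dots,i_{d+1}$ and bits $a_1,\dots,a_d$ with the following property. For each $r\le d+1$, the set
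$$T\setminus\bigcup_{r'<r,\ a_{r'}=1}B_{i_{r'}}$$
is nonempty, and its least element lies in $B_{i_r}$.

For fixed indices and bits, that element is determined by $B_{i_1},\dots,B_{i_{r-1}}$, and $B_{i_r}$ is independent of these blocks. So the property has probability at most $\rho^{d+1}$. By a union bound over $T$, the indices and the bits, the probability that some tree has depth greater than $d$ is at most
$$t\,M^{d+1}\,2^d\rho^{d+1}=t\,2^{-d-2}<\tfrac12.$$
Hence for some outcome all the $I_T$ have degree at most $d$, and so does $H$. This is a contradiction. Thus some variable lies in more than $t/(4M)\ge t/(8\log^2t+4)$ monomials. ◀

▶ **Proposition 14.** *For $s\ge2$, $w(s)\le(8\log^2s+4)\ln s+1$.*

**Proof.** Let $f$ have at most $s$ monomials, and put $K=8\log^2s+4$. Build a decision tree by querying the variable given by Proposition 13, until the restricted function is constant.

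An answer 0 deletes at least a $1/K$ fraction of the nonempty monomials. An answer 1 does not increase their number. After $j$ answers 0, at most $se^{-j/K}$ remain, so a further query is possible only if $j\le K\ln s$. Every path therefore has at most $K\ln s+1$ answers 0.

Convert the tree into a list as in [2]. Order the leaves from left to right, with every 0-branch on the left. The rule for a leaf tests the variables answered 0 on its path and outputs the label of the leaf.

An input satisfies the rule of the leaf it reaches. It fails the rule of every earlier leaf, because where the two paths separate, the earlier one takes the 0-branch and the input has a 1. So the list computes $f$. ◀

**Proof of Theorem 3.** Proposition 14 shows that $w(s)$ is finite, hence attained, and is $O(\log^3s)$. Proposition 7 and (1) give $w(s)=\Omega(\log^2s)$.

By Claim 6 with $N=1$, every boolean function with at most $s$ monomials has threshold degree at most $w(s)$. Conversely, apply Theorem 2 to a function attaining $w(s)$. This gives a function $F$ with at most $s$ monomials and threshold degree exactly $w(s)$. Its number $M$ of variables depends only on $s$. This proves the first item.

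For the second item, the $O(n^{w(s)})$ sets of size at most $w(s)$ suffice. Conversely, suppose that $\mathcal P_{n,s}\subseteq\mathcal F_{n,\mathcal S}$ and $n\ge M$. Place $F$ on any $M$-element set $U\subseteq[n]$, and set the variables outside $U$ to zero in its representation. Since $\deg_\pm(F)=w(s)\ge1$, some $S\in\mathcal S$ satisfies $S\subseteq U$ and $|S|\ge w(s)$. Any one such $S$ is contained in at most a fraction $(M/n)^{w(s)}$ of the sets $U$. Thus $|\mathcal S|\ge(n/M)^{w(s)}$.

For the third item, the monomials of degree at most $w(s)$ give $\mathrm{dc}(\mathcal P_{n,s})\le(n+1)^{w(s)}$. Rivest's algorithm [18] PAC learns decision lists of width $w$ in time $n^{O(w)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$. We run it with the width from Proposition 14. ◀

Lastly, we relate the remaining gap to query complexity. Let $g$ be a boolean function of degree $d\ge1$ and certificate complexity $\mathrm C(g)$. Complementing some of its variables gives a function $f$ of degree $d$ with $\kappa(f)=\mathrm C(g)$. The Fourier coefficients of $f$ are multiples of $2^{-d}$, so by Parseval's identity at most $4^d$ of them are nonzero. Hence $f$ has at most $8^d$ monomials.

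By (1) and Proposition 10, $w(8^d)\ge\mathrm C(g)$ and $\mathrm{dc}(\mathcal P_{n,8^d})=\Omega(n^{\mathrm C(g)/2})$ as $n\to\infty$. A bound of $o(\log^3s)$, either on $w(s)$ or on the exponent of the dimension complexity, would therefore imply $\mathrm C(g)=o(\deg(g)^3)$ for all boolean functions.
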